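# Observer-Based Inverse Reinforcement Learning from Noisy Measurements: Almost Sure Convergence under Minimal Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, observer-based inverse reinforcement learning (IRL) is extended to measurements corrupted by white or colored noise of unknown statistics. The agent has known linear dynamics and a quadratic cost, and is perturbed by a known, bounded, deterministic probing signal. Two finite-dimensional observers are developed that store correlations in place of samples. The second converges almost surely under any such probing. If the smallest eigenvalue of the state Gram matrix diverges, however slowly, its convex version converges to a cost that reproduces the agent's gain. Its nonconvex version recovers every continuous property of a structured cost that any estimator can recover under nondegenerate white Gaussian noise, even if the control is not measured. For such noise and unstructured positive definite costs, the divergence condition is necessary, and the first observer attains the optimal rate in probability.

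## I. Introduction

Inverse reinforcement learning (IRL) [1], or inverse optimal control [2], seeks a cost function under which the observed behavior of an agent is optimal. In the online problem, the cost must be inferred from one trajectory while that trajectory is being measured.

Self, Coleman, Bai, and Kamalapurkar [3] treat the online linear quadratic problem as a state estimation problem. Their main result [3, Theorem 2] shows that the error of a history stack observer (HSO) is ultimately bounded if one full rank stack can be recorded. It tends to zero if such stacks can be recorded at arbitrarily late times. Town, Morrison, and Kamalapurkar [4] allow nonunique solutions and prove convergence to approximately equivalent costs. Both analyses assume exact measurements. Both papers suggest Kalman gains for noisy data and explicitly leave the noisy case unanalyzed ([3, Section I], [4, Remark 5]).

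Consistent estimators from noisy data are available offline and in discrete time [5]–[7]. The closest, [6], allows process noise and needs no probing. It assumes a known control penalty, known noise covariances, and noisy measurements of the full state, and it converges in probability as the number of independent trajectories grows.

This paper builds on [3] and determines what can be learned online from one noisy trajectory with known probing. A benchmark comes from linear regression with martingale difference noise. With deterministic regressors, least squares is strongly consistent whenever the smallest eigenvalue of the Gram matrix diverges [8]. With random regressors, divergence alone is not enough [9]. In IRL the regressors are themselves measured with noise.

The construction borrows the following ideas.

- Instrumental variables built from an external signal are classical [10], [11]. Their analysis usually assumes that time-averaged correlations have a limit of full rank, which is not assumed here.
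- Laguerre filters are used for continuous-time identification in [12].
- Logarithmic weights that give convergence without excitation appear in [13].
- Minimum principle residuals are used for online inverse optimal control in [14].

Two observers are presented. The correlation observer (CO) converges in probability at an optimal rate. The correlation stack observer (CSO) adds memory with an integrable weight and converges almost surely. With an affine parameterization of the weights, the CSO has the form of the HSO with a Kalman gain.

In summary, the main result, Theorem 3, improves [3, Theorem 2] in three respects. It allows persistent noise in both the output and the control. It needs no excitation for boundedness. For convergence to the true weights, it replaces uniformly full rank stacks by a weaker condition that allows the excitation to vanish. Theorem 1 gives converses for nondegenerate white Gaussian noise, and Theorem 4 removes the control measurement and the detectability assumption.

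## II. Problem formulation

The observed agent obeys
$$
\dot x=Ax+B(u+d),\qquad y=Cx,\qquad u=-K^*x, \tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The matrices $A$, $B\ne0$, and $C$ are known, $(A,C)$ is detectable, and $x(0)$ is fixed but unknown. The probing signal $d$ is known, deterministic, measurable, and bounded. A known additive signal is also used in the simulations of [3].

Let $W=(S,Q,R)$ be a triple of symmetric matrices. For $R\succ0$, define
$$
K(W)=R^{-1}B^TS,\qquad E(W)=A^TS+SA+Q-SBR^{-1}B^TS .
$$
The triple is *admissible* if $Q\succeq0$, $R\succ0$, $E(W)=0$, and $A-BK(W)$ is Hurwitz. In that case $K(W)$ is the *optimal gain* of $(Q,R)$: without probing, it minimizes $\int_0^\infty(x^TQx+u^TRu)\,dt$ among stabilizing feedbacks.

The agent uses $K^*=K(W^*)$ for an unknown admissible $W^*=(S^*,Q^*,R^*)$. Following [4], an admissible $W$ with $K(W)=K^*$ is called an *equivalent solution*.

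Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $L^2=L^2[0,\infty)$, $\langle f,g\rangle_t=\int_0^tf^Tg\,d\tau$, and $\|f\|_t^2=\langle f,f\rangle_t$. To accommodate white noise, the measurements are written as
$$
dY=y\,dt+dV_1,\qquad dU=u\,dt+dV_2 .
$$

**Assumption 1.** The process $V=(V_1,V_2)$ has continuous paths and $V(0)=0$. There is an unknown $\sigma<\infty$ such that
$$
\mathbb E\Big(\int_0^t\psi^TdV\Big)^2\le\sigma^2\|\psi\|_t^2
$$
for every $t$ and every deterministic Lipschitz function $\psi$ on $[0,t]$.

The integral is defined pathwise by integration by parts. The assumption covers exact measurements, white noise of any covariance, and zero-mean stationary noise with bounded spectral density. The channels may be correlated and need not be Gaussian.

*Remark 1.* Call the formal derivative of a process satisfying Assumption 1 a *noise*. Deterministic $L^2$ signals are noises, and so are sums of noises. The output of a stable proper filter driven by a noise is also a noise. Indeed, if the filter has feedthrough $D$ and impulse response $k$, integrating its output against $\psi$ amounts to integrating its input against
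$$
D^T\psi(\tau)+\int_\tau^tk(\tau'-\tau)^T\psi(\tau')\,d\tau' .
$$
This function is Lipschitz, and by Young's inequality its norm is at most $(|D|+\|k\|_{L^1})\|\psi\|_t$.

**Definition 1.** Let $\mu(t)=\lambda_{\min}\big(\int_0^txx^Td\tau\big)$. The trajectory is *divergently informative* (DI) if $\mu(t)\to\infty$. The *indistinguishable set* is
$$
\mathcal I=\{W\text{ admissible}:\ (K(W)-K^*)x\in L^2\}.
$$

Under DI, $\mathcal I$ is the set of equivalent solutions. If DI fails, then $v^Tx\in L^2$ for some unit vector $v$, because the compact sets $\{|v|=1:\|v^Tx\|_t^2\le\sup\mu\}$ are nested and nonempty.

## III. Inverse reinforcement learning under noise

Let $z=(x,u)=\Psi x$, where $\Psi=[I\;\;-K^{*T}]^T$. Consider the dissipation matrix [15]
$$
\Theta(W)=\begin{bmatrix}A^TS+SA+Q&SB\\B^TS&R\end{bmatrix},
$$
which is linear in $W$. The inverse Bellman error of [3] is $z^T\Theta(W)z$. The control residual of [3] is twice the vector of the last $m$ entries of $\Theta(W)z$.

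For $R\succ0$ and $K=K(W)$, direct multiplication gives
$$
\Theta(W)\Psi=\begin{bmatrix}K^TR(K-K^*)+E(W)\\R(K-K^*)\end{bmatrix}. \tag{2}
$$
Hence $\Theta(W^*)z=0$, and an admissible $W$ lies in $\mathcal I$ exactly when $\Theta(W)z\in L^2$. For every $W$,
$$
\mu(t)\,|\Theta(W)\Psi|^2\le\|\Theta(W)z\|_t^2 . \tag{3}
$$

**Lemma 1.** Let $W$ range over a compact set of triples with $Q\succeq0$ and $R\succ0$, and let $\epsilon=|\Theta(W)\Psi|$. If $\epsilon=0$, then $W$ is an equivalent solution. If $\epsilon$ is small enough, then $(Q,R)$ has an optimal gain, and it equals $K^*+O(\epsilon)$.

*Proof.* By (2), $|K-K^*|+|E(W)|=O(\epsilon)$, which gives the first claim. The matrix $S+X$ solves the Riccati equation of $(Q,R)$ if
$$
(A-BK)^TX+X(A-BK)=XBR^{-1}B^TX-E(W).
$$
For small $\epsilon$, the operator on the left is close to the Lyapunov operator of $A-BK^*$, so its inverse is uniformly bounded. The contraction principle gives a symmetric solution $X=O(\epsilon)$. The resulting gain is $K^*+O(\epsilon)$ and is therefore stabilizing. ∎

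Prior knowledge and the scale of the cost are encoded in a penalty $h$, which equals $+\infty$ outside a set containing $W^*$. Three cases are considered.

- **(L) Linear.** The set is an affine family $W(\vartheta)=W_0+\sum_i\vartheta_iW_i$ with $W_1,W_2,\dots$ linearly independent, and $h=|\vartheta|^2$. This includes the setting of [3], where one entry of $R$ is fixed.
- **(C) Convex.** The set is closed and convex, its members satisfy $Q\succeq0$ and $R\succeq I$, and $h=|W|^2$. Scaling $W^*$ does not change the data, so the set of all such triples is always a valid choice.
- **(E) Exact.** The set is a locally closed class $\mathcal W$ of admissible triples, and $h=|W|^2+1/\operatorname{dist}(W,\overline{\mathcal W}\setminus\mathcal W)$. The last term is omitted if $\mathcal W$ is closed. The admissible triples in any affine family form such a class.

In each case $h$ has compact sublevel sets, so the minimizers used below exist.

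The next theorem limits what any estimator can achieve. Let $\mathbb P_W$ be the law of $(Y,U)$ when the agent uses $K(W)$, with the same $x(0)$ and $d$.

**Theorem 1.** Let $V$ be a Brownian motion with nonsingular covariance.

(a) If $W\in\mathcal I$, then $\mathbb P_W$ and $\mathbb P_{W^*}$ have the same null sets. Hence an estimator of a quantity $\chi$ can be consistent at both $W$ and $W^*$, even in probability, only if $\chi(W)=\chi(W^*)$.

(b) Suppose $Q^*\succ0$. If DI fails, then $\mathcal I$ contains a triple with $Q\succ0$, $R=R^*$, and $K(W)\ne K^*$.

(c) Suppose $Q^*\succ0$. There is $c>0$ such that, for each $t$, some admissible $W^t$ with $Q\succ0$ and $R=R^*$ has the following property. Every estimator $\hat K$ based on the data on $[0,t]$ satisfies
$$
\max_{W\in\{W^*,W^t\}}\mathbb P_W\Big(|\hat K-K(W)|\ge\frac{c}{\sqrt{1+\mu(t)}}\Big)\ge\frac14 .
$$

*Proof.* Let $(x',u')$ be the trajectory under $K=K(W)$. Then
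$$
\begin{aligned}
\tfrac{d}{dt}(x'-x)&=(A-BK)(x'-x)-B(K-K^*)x,\\
u'-u&=-K(x'-x)-(K-K^*)x .
\end{aligned}
$$
Since $A-BK$ is Hurwitz,
$$
\|x'-x\|_t+\|u'-u\|_t\le c_1\|(K-K^*)x\|_t, \tag{4}
$$
where $c_1$ is independent of $t$ and is uniform for $K$ near $K^*$.

The Cameron–Martin theorem [16] states that adding the integral of a deterministic $g\in L^2$ to a Brownian motion with covariance $\Omega\succ0$ gives an equivalent law. On $[0,t]$, the Kullback–Leibler divergence of such a shift is $\frac12\|\Omega^{-1/2}g\|_t^2$. Equivalent laws have the same limits in probability, so (4) proves (a).

For (b) and (c), fix a unit vector $v$. Let $e=B^Tv/|B^Tv|$ if $B^Tv\neq0$, and otherwise let $e$ be any unit vector in the range of $B^T$. With $F=ev^T$, the matrix $FB$ is symmetric. Therefore, with $B^+$ the pseudoinverse of $B$,
$$
X=(B^+)^TF+F^TB^+-(B^+)^TFBB^+
$$
is symmetric, is bounded uniformly in $v$, and satisfies $B^TX=F$.

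Set $S=S^*+\epsilon X$ and $R=R^*$, and define $Q$ by $E(W)=0$. For $0<\epsilon\le\epsilon_0$, with $\epsilon_0$ independent of $v$, this triple is admissible, $Q\succ0$, and
$$
K(W)-K^*=\epsilon(R^*)^{-1}ev^T .
$$
Choosing $v$ with $v^Tx\in L^2$ proves (b).

For (c), choose $v$ with $\|v^Tx\|_t^2=\mu(t)$ and take $\epsilon=c_2/\sqrt{1+\mu(t)}$. For a small constant $c_2$, (4) bounds the divergence by $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$. The two gains are at least $\epsilon/|R^*|$ apart, so $\hat K$ cannot be closer than $\epsilon/(2|R^*|)$ to both. As in Le Cam's two-point method [17], the two error probabilities sum to at least $1/2$. ∎

## IV. A correlation observer (CO)

The CO correlates the measurements with filtered copies of $d$, which are free of noise. Let $H$ be the all-pass filter $(1-s)/(1+s)$, realized componentwise by
$$
Hg=\sqrt2\,\eta_g-g,\qquad \dot\eta_g=-\eta_g+\sqrt2\,g,\qquad\eta_g(0)=0 .
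$$
For scalar signals, differentiating $\eta_f\eta_g$ gives
$$
\langle Hf,Hg\rangle_t=\langle f,g\rangle_t-\eta_f(t)\eta_g(t). \tag{5}
$$
In particular, $\|Hf\|_t\le\|f\|_t$.

The construction is stated for a general signal
$$
\varphi=\frac{b(s)}{a(s)}\,d+\varphi_0 . \tag{6}
$$
Here $a$ is a scalar Hurwitz polynomial of known degree $\nu$, $b$ is a polynomial matrix of degree less than $\nu$, and $\varphi_0$ is deterministic and decays exponentially. Transfer functions act from zero initial conditions. The observer does not know $a$, $b$, or $\varphi_0$. It has access to a signal $\hat\varphi$ such that $\hat\varphi-\varphi$ is a noise.

Let $w=(s+1)^{-1}d$ and $N=2\nu m$. The instrument
$$
\zeta=(w,Hw,\dots,H^{2\nu-1}w)\in\mathbb R^N
$$
is deterministic, bounded, and Lipschitz. Define
$$
\Gamma(t)=I+\int_0^t\zeta\zeta^Td\tau,\qquad M(t)=\int_0^t(H^\nu\hat\varphi)\,\zeta^Td\tau,\qquad Z=M\Gamma^{-1/2}. \tag{7}
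$$

For IRL, choose $K_o$ so that $A-K_oC$ is Hurwitz, and run the state observer
$$
d\hat x=(A\hat x+Bd)\,dt+B\,dU+K_o(dY-C\hat x\,dt),\qquad\hat x(0)=0 .
$$
The error $\hat x-x$ is a stably filtered noise plus a decaying term. By Remark 1, the construction applies with $\varphi=z$, $\nu=n$, and $\hat\varphi=(\hat x,\dot U)$.

The $2nm$ columns of $Z$ take the place of the recorded state–control pairs in [3]. The CO estimate is
$$
\check W(t)\in\arg\min_W\ \big\{h(W)+|\Theta(W)Z(t)|^2\big\}. \tag{8}
$$

### A. Convergence analysis

Write $M=M_0+M_1$ and $Z=Z_0+Z_1$, where $M_0$ and $Z_0$ are computed from $\varphi$ instead of $\hat\varphi$. The symbol $\lesssim$ denotes an inequality up to a deterministic factor independent of $t$ and of the vector $v$ below.

The following lemma shows that $Z$ retains a fixed fraction of the signal energy in every direction, while its noise stays bounded in mean square. No excitation is assumed.

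**Lemma 2.** There is a linear map $v\mapsto r\in\mathbb R^N$ such that, for all $v$ and $t$,
$$
\|v^T\varphi\|_t^2\ \lesssim\ r^T\Gamma(t)r+|v|^2\ \lesssim\ |v^TZ_0(t)|^2+|v|^2, \tag{9}
$$
$$
|v^TZ_0(t)|\le\|v^T\varphi\|_t,\qquad\mathbb E|Z_1(t)|^2\lesssim1 . \tag{10}
$$

*Proof.* Since $(s+1)^{-1}=(1+H)/2$, there are scalars $\alpha_k$ and row vectors $\beta_k$, the latter linear in $v$, such that
$$
\frac{a(s)}{(s+1)^\nu}=\sum_{k=0}^\nu\alpha_kH^k,\qquad\frac{v^Tb(s)}{(s+1)^{\nu-1}}=\sum_{k=0}^{\nu-1}\beta_kH^k .
$$
Let $g=v^T\varphi$, $r=(\beta_0,\dots,\beta_{\nu-1},0,\dots,0)^T$, and $f=r^T\zeta$. Both $f$ and $g$ are bounded by a constant times $|v|$. Moreover,
$$
\sum_k\alpha_kH^kg=f+f_0,\qquad r^T\Gamma r=|r|^2+\|f\|_t^2, \tag{11}
$$
where $|f_0|$ is at most $|v|$ times a fixed decaying exponential. The filter $(s+1)^\nu/a(s)$ is stable and proper, so $\|g\|_t\lesssim\|f\|_t+|v|$. This proves the first inequality in (9).

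For the second, reverse the coefficients $\alpha_k$. The signal $\sum_k\alpha_kH^{\nu-k}f$ involves only $w,\dots,H^{2\nu-1}w$, so it equals $p^T\zeta$ for some $p$ with $|p|\lesssim|v|$. Let $q=M_0(t)^Tv$. Apply (5) $\nu-k$ times to the $k$th term below. Each boundary term is $O(|v|^2)$ uniformly in $t$, so
$$
\begin{aligned}
q^Tp&=\sum_k\alpha_k\langle H^\nu g,H^{\nu-k}f\rangle_t\\
&=\sum_k\alpha_k\langle H^kg,f\rangle_t+O(|v|^2)=\|f\|_t^2+O(|v|^2).
\end{aligned}
$$
The last step uses (11), the integrability of $f_0$, and the boundedness of $f$.

With $\kappa=(\sum_k|\alpha_k|)^2$, the contractivity of $H$ gives $p^T\Gamma p\le|p|^2+\kappa\|f\|_t^2$. Completing a square,
$$
|v^TZ_0|^2=q^T\Gamma^{-1}q\ge\frac2\kappa q^Tp-\frac1{\kappa^2}p^T\Gamma p\ge\frac1\kappa\|f\|_t^2-O(|v|^2).
$$
Together with (11), this proves (9).

For every $p'\in\mathbb R^N$,
$$
(q^Tp')^2=\langle H^\nu g,p'^T\zeta\rangle_t^2\le\|g\|_t^2\;p'^T\Gamma p' .
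$$
Taking $p'=\Gamma^{-1}q$ gives the first bound in (10).

Finally, each entry of $Z_1(t)$ is the integral of a component of the noise $H^\nu(\hat\varphi-\varphi)$ against a component of $\Gamma(t)^{-1/2}\zeta(\cdot)$. The latter is deterministic and Lipschitz, and its $\|\cdot\|_t$ norm is at most one. Remark 1 gives the second bound. ∎

**Theorem 2.** Let Assumption 1 hold. For every $\epsilon\in(0,1)$ there is $c_\epsilon$ such that, for each $t$, with probability at least $1-\epsilon$, every minimizer in (8) satisfies
$$
h(\check W(t))+\|\Theta(\check W(t))z\|_t^2\le c_\epsilon .
$$
In cases (C) and (E), under DI and for all large $t$, on the same event the estimated cost has an optimal gain equal to $K^*+O(\mu(t)^{-1/2})$.

Here and below, the estimate is held at its time-$t$ value inside $\|\cdot\|_t$.

*Proof.* By (10), $\Theta(W^*)Z_0=0$. By Markov's inequality, $|Z_1(t)|^2\lesssim1/\epsilon$ with probability at least $1-\epsilon$. On this event, comparison with $W^*$ gives
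$$
h(\check W)+|\Theta(\check W)Z|^2\le h(W^*)+|\Theta(W^*)|^2|Z_1|^2 .
$$
Thus $\check W$ lies in a compact set independent of $t$, and
$$
|\Theta(\check W)Z_0|\le|\Theta(\check W)Z|+|\Theta(\check W)|\,|Z_1|
$$
is bounded independently of $t$. Applying (9) to the rows of $\Theta(\check W)$ proves the first claim. The second follows from (3) and Lemma 1. ∎

*Remark 2.* This rate matches Theorem 1(c) for unstructured costs. The constants above are uniform for agents near $W^*$. By (4), replacing $W^*$ with $W^t$ changes $\sqrt{\mu(t)}$ by a bounded amount. The upper bound therefore holds at both points of the lower bound.

## V. Inclusion of memory (CSO)

Theorem 2 controls each time separately. It does not exclude occasional large values of $Z_1$, which matter when $\mu$ grows slowly. The CSO accumulates past values of $Z$ in the matrix
$$
\Lambda(t)=\int_0^t\rho\,ZZ^Td\tau,
$$
with a scalar gain $\rho\ge0$ designed below. Its estimate is
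$$
\hat W(t)\in\arg\min_W\Phi_t(W),\qquad\Phi_t(W)=h(W)+\operatorname{tr}\big(\Theta(W)\Lambda(t)\Theta(W)\big). \tag{12}
$$

In case (L), no optimization routine is needed. Define $\hat\Sigma(t)$ and $\Sigma_u(t)$ by $\operatorname{vec}\big(\Theta(W(\vartheta))Z\big)=\hat\Sigma\vartheta-\Sigma_u$. Differentiating the normal equations of (12) gives
$$
\dot{\hat\vartheta}=\rho P\hat\Sigma^T(\Sigma_u-\hat\Sigma\hat\vartheta),\qquad\dot P=-\rho P\hat\Sigma^T\hat\Sigma P, \tag{13}
$$
with $\hat\vartheta(0)=0$ and $P(0)=I$. This is an HSO with a Kalman gain whose stack is built from $Z$.

In case (C), (12) is a convex program. In case (E), it is generally nonconvex, and no efficient algorithm for it is claimed. In all cases, the dimension of the observer is independent of $t$.

### A. Observer gain design and stability analysis

The gain must be integrable to suppress the noise, yet large enough to preserve every divergent direction of the signal. Fix $\delta>0$ and set
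$$
\ell=1+\log\det\Gamma,\qquad\rho=|\Gamma^{-1}\zeta|^2+\frac{\zeta^T\Gamma^{-1}\zeta}{\ell^{1+\delta}} . \tag{14}
$$
The first term of $\rho$ provides convergence and the second provides a rate. Since $\zeta$ is bounded, $\ell(t)=O(\log t)$.

**Lemma 3.** In the setting of (6)–(7), the random variable $\xi=\int_0^\infty\rho|Z_1|^2dt$ is almost surely finite. On the event $\xi<\infty$, for all $v$,
$$
\sup_tv^T\Lambda(t)v<\infty\iff v^T\varphi\in L^2, \tag{15}
$$
$$
\|v^T\varphi\|_t^2\lesssim\ell(t)^{1+\delta}\big(v^T\Lambda(t)v+(1+\xi)|v|^2\big). \tag{16}
$$

*Proof.* Let $\Pi=\Gamma^{-1}$. Then $\frac d{dt}\operatorname{tr}\Pi=-|\Pi\zeta|^2$ and $\dot\ell=\zeta^T\Pi\zeta$, so
$$
\int_0^\infty\rho\,dt\le N+1/\delta .
$$
Since $\rho$ is deterministic, (10) and Tonelli's theorem give $\mathbb E\xi<\infty$. Also by (10),
$$
v^T\Lambda(t)v\le2(N+1/\delta)\|v^T\varphi\|_t^2+2\xi|v|^2 ,
$$
which proves the implication from right to left in (15).

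In the other direction, (9) and $|v^TZ_0|^2\le2|v^TZ|^2+2|v|^2|Z_1|^2$ give
$$
\int_0^t\rho\,r^T\Gamma r\,d\tau\lesssim v^T\Lambda(t)v+(1+\xi)|v|^2 . \tag{17}
$$
By the Cauchy–Schwarz inequality,
$$
(r^T\zeta)^2\le(\zeta^T\Pi\zeta)(r^T\Gamma r)\le\ell^{1+\delta}\rho\,r^T\Gamma r .
$$
Since $\ell$ is nondecreasing, integration yields
$$
r^T\Gamma(t)r\le|r|^2+\ell(t)^{1+\delta}\int_0^t\rho\,r^T\Gamma r\,d\tau .
$$
Combining this with (9) and (17) proves (16).

It remains to show that the left side of (17) diverges when $v^T\varphi\notin L^2$. In that case $r^T\Gamma(t)r\to\infty$ by (9). The matrix $\Pi(t)$ decreases to a limit $\Pi_\infty$. From $0\preceq\Gamma^{1/2}\Pi_\infty\Gamma^{1/2}\preceq I$ it follows that $\Pi_\infty\Gamma(t)\Pi_\infty\preceq\Pi_\infty$ for all $t$. Therefore $r$ is not in the range of $\Pi_\infty$, and some unit vector $e\in\ker\Pi_\infty$ has $e^Tr\ne0$.

Let $\theta(t)=\operatorname{tr}(\Pi(t)-\Pi_\infty)$. Then $\theta(t)\ge e^T\Pi(t)e>0$, $\theta(t)\to0$, and $\rho\ge-\dot\theta$. The Cauchy–Schwarz inequality gives
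$$
(e^Tr)^2\le(e^T\Pi e)(r^T\Gamma r)\le\theta\,r^T\Gamma r .
$$
Consequently,
$$
\int_0^t\rho\,r^T\Gamma r\,d\tau\ge(e^Tr)^2\log\frac{\theta(0)}{\theta(t)}\to\infty .\qquad\blacksquare
$$

**Theorem 3.** Consider (1) with any known, bounded, deterministic probing signal. Provided Assumption 1 holds, $A-K_oC$ is Hurwitz, and $\rho$ is given by (14), the following hold with probability one for every choice of minimizers in (12).

(a) The estimate $\hat W(t)$ is bounded, and
$$
\|\Theta(\hat W(t))z\|_t^2=O(\log^{1+\delta}t).
$$
Every limit point $\bar W$ satisfies $h(\bar W)<\infty$ and $\Theta(\bar W)z\in L^2$. In cases (L) and (C), $\hat W(t)$ converges.

(b) In case (L), if $W^*$ is the only member of the affine family with $\Theta(W)z\in L^2$, then $\hat W(t)\to W^*$.

(c) In case (C), under DI, $\hat W(t)$ converges to an equivalent solution. For large $t$, the estimated cost has an optimal gain, equal to
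$$
K^*+O\Big(\sqrt{\log^{1+\delta}t\,/\,\mu(t)}\Big).
$$

(d) In case (E), every limit point lies in $\mathcal W\cap\mathcal I$. Hence $\chi(\hat W(t))\to\chi(W^*)$ for every continuous function $\chi$ on $\mathcal W$ that is constant on $\mathcal W\cap\mathcal I$.

*Proof.* Work on the event $\xi<\infty$. The rows of $\Theta(W^*)$ annihilate $z$, so (15) gives $\bar\Phi=\sup_t\Phi_t(W^*)<\infty$. Thus $\Phi_t(\hat W(t))\le\bar\Phi$, and $\hat W(t)$ stays in the compact set $\{h\le\bar\Phi\}$. Applying (16) to the rows of $\Theta(\hat W(t))$ gives the bound in (a).

Suppose $\hat W(t_k)\to\bar W$ with $t_k\to\infty$. Since $\Lambda$ is nondecreasing, for each fixed $t$,
$$
\operatorname{tr}\big(\Theta(\bar W)\Lambda(t)\Theta(\bar W)\big)=\lim_k\operatorname{tr}\big(\Theta(\hat W(t_k))\Lambda(t)\Theta(\hat W(t_k))\big)\le\bar\Phi .
$$
By (15), $\Theta(\bar W)z\in L^2$.

In case (C), the minimum values $\Phi_t(\hat W(t))$ are nondecreasing and bounded. Strong convexity gives, for $t'\ge t$,
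$$
\Phi_{t'}(\hat W(t'))\ge\Phi_t(\hat W(t'))\ge\Phi_t(\hat W(t))+|\hat W(t')-\hat W(t)|^2 .
$$
Hence $\hat W(t)$ is Cauchy. The same argument applies to $\hat\vartheta(t)$ in case (L). This proves (a), and (b) follows.

Under DI, (3) shows that the limit satisfies $\Theta(\bar W)\Psi=0$. Lemma 1, together with (3) and the bound in (a), proves (c).

In case (E), $h(\bar W)<\infty$ implies $\bar W\in\mathcal W$, and (2) then gives $\bar W\in\mathcal I$. Since $\hat W(t)$ stays in a compact subset of $\mathcal W$, (d) follows. ∎

*Remark 3.* For nondegenerate white Gaussian noise, Theorem 1(a) shows that the condition on $\chi$ in (d) is necessary for any estimator to be consistent throughout $\mathcal W\cap\mathcal I$. Thus (d) gives a necessary and sufficient condition for every locally closed cost class and every bounded probing signal, including signals that leave some state directions unexcited. By Theorem 1(b), DI cannot be weakened in (c) for unstructured costs with $Q^*\succ0$.

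*Remark 4.* Suppose that, for the same affine family, the noise-free stacks of [3] can be recorded at arbitrarily late times with smallest singular values bounded away from zero. Then the hypothesis of (b) holds. Indeed, $z$ is Lipschitz, so $\Theta(W(\vartheta))z\in L^2$ implies $\Theta(W(\vartheta))z(t)\to0$. The inverse Bellman error and the control residual then tend to zero, and the singular value bound forces $W(\vartheta)=W^*$. Section VI shows that the converse fails.

The CSO does not exploit exact data of finite energy. For noise-free transients without probing, the methods of [3], [4] can therefore be more accurate. By Theorem 1(a), no estimator is consistent from such transients under nondegenerate white noise.

### B. Unmeasured control

Suppose now that only $dY=y\,dt+dV$ is measured, where $y=Cx+Du$ for arbitrary known $C$ and $D$. Detectability is not assumed. For admissible $W$, with $K=K(W)$, define
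$$
a_W=\det(sI-A+BK),\qquad b_W=(C-DK)\operatorname{adj}(sI-A+BK)B,
$$
and let $y_W=(b_W/a_W)\,d$. The signal
$$
\varphi=(y,Hy,\dots,H^ny,\ w,Hw,\dots,H^{n-1}w)
$$
has the form (6) with $a=(s+1)^na_{W^*}$ and $\nu=2n$. It is measured up to a noise. Build $\Lambda$ from this signal.

Expand $a_W/(s+1)^n$ and $b_W/(s+1)^{n-1}$ in powers of $H$. The coefficients form a matrix $\Xi(W)$, continuous in $W$, such that
$$
\Xi(W)\varphi=\frac{a_W(s)}{(s+1)^n}\,(y-y_W). \tag{18}
$$

**Theorem 4.** Let $V$ satisfy Assumption 1, let $h$ be as in case (E), and let $\hat W(t)$ minimize $h(W)+\operatorname{tr}(\Xi(W)\Lambda(t)\Xi(W)^T)$. With probability one, $\hat W(t)$ stays in a compact subset of $\mathcal W$, and all its limit points lie in
$$
\mathcal I_y=\{W\in\mathcal W:\ y-y_W\in L^2\}.
$$
If $V$ is a Brownian motion with nonsingular covariance, all members of $\mathcal I_y$ induce equivalent laws of $Y$. Hence no estimator can consistently distinguish them.

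*Proof.* The filter in (18) and its inverse are stable and proper. Thus, for $W\in\mathcal W$, $\Xi(W)\varphi\in L^2$ exactly when $W\in\mathcal I_y$. The signal $y-y_{W^*}$ decays exponentially, so by (15) the objective at $W^*$ is almost surely bounded in $t$.

The compactness and limit point arguments of Theorem 3 now apply with $\Xi$ in place of $\Theta$. They give $\bar W\in\mathcal W$ and $\Xi(\bar W)\varphi\in L^2$ for every limit point $\bar W$.

The output under $K(W)$ differs from $y_W$ by an exponentially decaying term. The last claim therefore follows from the Cameron–Martin theorem. ∎

## VI. Examples

The conditions are checked analytically for the two-state system of [3]:
$$
A=\begin{bmatrix}2&1\\3&2\end{bmatrix},\quad B=\begin{bmatrix}2\\0.5\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad Q^*=\operatorname{diag}(2,11),\quad R^*=1.5 .
$$

### A. Vanishing probing signal

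Let $d(t)=\omega(t)\sin t$ with $\omega(t)=((t+2)\log(t+2))^{-1/2}$. Let $x_p$ be the periodic closed-loop response to $\sin t$. The difference $x-\omega x_p$ solves a stable system driven by $-\dot\omega x_p\in L^2$, so it lies in $L^2$. By controllability, $x_p$ spans $\mathbb R^2$. Hence $\mu(t)$ is of order $\log\log t$, and DI holds. Since $x(t)\to0$, the singular values of late noise-free history stacks tend to zero.

Take the affine family with $R=1.5$, diagonal $Q$, and free $S$. If $\Theta(W)z\in L^2$, then $\Theta(W)\Psi=0$ by (3). The difference $W-W^*=(\Delta S,\Delta Q,0)$ therefore satisfies
$$
B^T\Delta S=0,\qquad A^T\Delta S+\Delta SA+\Delta Q=0 .
$$
The first equation gives $\Delta S=c\,vv^T$ with $v=(1,-4)$. The off-diagonal entry of the second gives $33c=0$, so $W=W^*$.

By Theorem 3(b), the observer (13) recovers $W^*$ almost surely at every noise level. If $\log(t+2)$ is replaced by $\log^2(t+2)$, then $x\in L^2$. Every admissible cost then lies in $\mathcal I$, and Theorem 1(a) rules out consistent estimation.

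### B. Constant probing signal without control measurements

Let $d\equiv1$. The state converges exponentially to a constant, so DI fails. Suppose it is known that $R=1.5$ and $Q=q\operatorname{diag}(2,11)$ for some $q>0$.

Here $A^{-1}B=(3.5,-5)$. Kalman's return difference identity [2] at $s=0$ reads
$$
R\,(1-KA^{-1}B)^2=R+(A^{-1}B)^TQ\,(A^{-1}B).
$$
Since $1-KA^{-1}B=\det(A-BK)>0$, it follows that
$$
\lim_{t\to\infty}y_W(t)=\frac{-3.5}{\sqrt{1+599q/3}} .
$$
This limit is injective in $q$, so $\mathcal I_y=\{W^*\}$. By Theorem 4, the cost is recovered almost surely from the noisy scalar output alone.

## VII. Conclusion

This paper establishes almost sure convergence of observer-based IRL under persistent measurement noise, for known linear dynamics and known bounded probing. Replacing recorded samples by weighted correlations keeps the memory finite and preserves every direction in which the signal has infinite energy. Under nondegenerate white Gaussian noise, the exact version of the observer leaves undetermined only what no estimator can determine.

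Open problems include probing signals chosen from past measurements, efficient solution of the nonconvex case, and the sharp logarithmic factor in the almost sure rate.
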